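\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{teiri}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\qed}{\begin{flushright}(Q. E. D.)\end{flushright}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\be}{{\boldsymbol \epsilon}}
\newcommand{\Var}{{\rm Var}}

\title{The Hannan-Quinn Proposition for High-Dimensional Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\section*{Abstract}
We study variable selection in linear regression from $n$ i.i.d.\ examples when the number $m_n$ of candidate variables may grow at any rate with $\log m_n=o(n)$.
A fixed finite true set is estimated by minimizing an information criterion $H+(k/2)d_n$ over all sets of at most $K_n=o(n/d_n)$ candidates.
Under monotonicity conditions on these sequences, strong consistency is decided by the series
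$$\sum_n \frac{m_n\sqrt{d_n}\,e^{-d_n/2}}{n}\ .$$
If it converges, the criterion is strongly consistent in every identifiable model in which either the noise or the predictors are centered normal. With normal noise, the predictors need no moments.
If it diverges, the criterion almost surely errs infinitely often in every well-conditioned normal model in which a superfluous variable can be added.
Moreover, no strongly consistent procedure of any kind can then match, within a constant factor, the criterion's probabilities of overlooking a single variable in normal models.
In particular, in these well-conditioned models, the penalty $d_n=f_n+\log f_n$ with $f_n=2\log m_n+c\log\log n$ ($c>0$) is strongly consistent exactly when $c>2$.

\section*{Keywords}
Hannan-Quinn, high-dimensional linear regression, strong consistency, series test, reverse submartingale, information criteria.

\section{Introduction}

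An information criterion selects the model $g$ that minimizes
\begin{equation}\label{ic}
H(g)+\frac{k(g)}{2}d_n\ ,
\end{equation}
where $H(g)$ is the negative maximum log-likelihood of $n$ examples and $k(g)$ counts the parameters.
AIC takes $d_n=2$, and BIC takes $d_n=\log n$.
A smaller $d_n$ detects weaker effects but admits more false ones, so one asks how small $d_n$ can be under each of two requirements:
\begin{enumerate}
\item the probability of an error at time $n$ tends to zero (weak consistency); and
\item almost surely, errors stop after finitely many examples (strong consistency).
\end{enumerate}
The second requirement is the relevant one when the model is selected repeatedly as examples accumulate.

Hannan-Quinn (1979) located the boundary for strong consistency at $d_n=2\log\log n$ for autoregression.
Suzuki (2006) treated classification. Following the sufficient conditions of Rao-Wu (1989), Suzuki (2010) stated the same boundary for linear regression (LR) with a fixed number $m$ of candidate variables, and asked why this rate keeps appearing.
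For nested models of unbounded order, van Handel (2011) and Gassiat-van Handel (2013) studied penalties at the $\log\log n$ scale.

In current applications of LR, the number $m_n$ of candidates is large, often larger than $n$, and the models are not nested.
Penalties proposed for this case include $2\log m_n$ (Foster-George, 1994), the extended BIC (Chen-Chen, 2008), and $2\log m_n+2\log\log m_n$ (Zhang-Shen, 2010).
For normal noise, and under conditions on the design, Kim-Kwon-Choi (2012) obtained weak consistency when $d_n-2\log m_n-\log\log m_n\rightarrow\infty$.
Bai-Fujikoshi-Hu (2018) studied strong consistency of particular criteria when the numbers of responses and predictors are proportional to $n$.
To our knowledge, the minimum penalty for strong consistency with growing $m_n$ has not been determined.

This paper determines it. Put
$$\lambda_n:=m_n\sqrt{d_n}\,e^{-d_n/2}\ .$$
We search over sets of $o(n/d_n)$ variables, and assume the monotonicity conditions (A1) and (A2) of Section 3. The results are as follows.
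\begin{enumerate}
\item If $\sum\lambda_n/n<\infty$, the criterion is strongly consistent in every identifiable model with normal noise, whatever the distribution of the predictors. The same holds for centered normal predictors and any noise of finite variance (Theorem 2).
\item If $\sum\lambda_n/n=\infty$, every selection procedure that is as sensitive as the criterion in normal models, up to a constant factor in the probability of a miss, fails to be strongly consistent (Theorem 3).
\item In each well-conditioned normal model with room for a superfluous variable, convergence of the series is necessary and sufficient for strong consistency of the criterion (Theorem 4).
\end{enumerate}
The second statement shows that the boundary belongs to the selection problem itself, and cannot be avoided by abandoning the form (\ref{ic}).
Its closest predecessor is the iterated logarithm lower bound of Farrell (1964) for sequential tests of one parameter.

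When $m_n\rightarrow\infty$, the condition of Kim-Kwon-Choi amounts to $\lambda_n\rightarrow 0$, so the series measures what strong consistency adds to it.
For example, with $m_n$ of order $n^a$, the boundary is $2a\log n+3\log\log n$. Adding the Hannan-Quinn term $2\log\log n$ to $2\log m_n$ is then not enough.

Section 2 recalls the case of a fixed number of variables and explains the series.
Section 3 gives the setting and bounds the error probabilities.
Section 4 proves the main results, and Section 5 concludes.

Throughout, $x^+:=\max(x,0)$, and $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants for large $n$. We write $E[U;A]$ for $E[U1_A]$.

\section{A Fixed Number of Variables}

This section is motivation only.
When one superfluous parameter is added, twice the gain in log-likelihood behaves like $W_n^2/n$ for a random walk $W_n$ with standard normal steps.
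By the law of the iterated logarithm, $\limsup W_n^2/(2n\log\log n)=1$, and this is the source of the Hannan-Quinn rate.
The Kolmogorov-Erd\H{o}s test (Erd\H{o}s, 1942) is more precise. For nondecreasing $d_n$, the event $W_n^2/n>d_n$ almost surely occurs only finitely often if and only if
$$\sum_n \frac{d_n}{n}\cdot\frac{e^{-d_n/2}}{\sqrt{d_n}}<\infty\ .$$
The second factor is the order of the error probability at time $n$. The first appears because errors come in clusters of length about $n/d_n$.

Our series is this one with each term multiplied by $m_n$.
It cannot be derived from limit theorems for each fixed model, since new models keep entering and sets of many variables compete with single variables.
There is also a difficulty for fixed $m$: the least squares weights change with $n$, so the statistics are not partial sums of one i.i.d.\ sequence, as they are taken to be in Suzuki (2010).
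We replace the law of the iterated logarithm by a finite sample maximal inequality, obtained by deleting examples one at a time.

\section{Linear Regression}

Let $X_1,X_2,\cdots$ be a finite or infinite list of random variables, and let
$$Y=\sum_{j\in\pi_*}\alpha_jX_j+\epsilon\ ,$$
where $\pi_*$ is a finite set of size $p$ and each $\alpha_j\neq 0$.
The noise $\epsilon$ is independent of $(X_j)_j$, with mean zero and variance $0<\sigma^2<\infty$.
We observe i.i.d.\ examples of $(Y,X_1,X_2,\cdots)$. We denote the first $n$ by $z^n$, and the corresponding columns by $\by,\bx_j,\be\in{\mathbb R}^n$.

Let $P_\pi$ be the orthogonal projection onto the span of $\{\bx_j\}_{j\in\pi}$, and put
$$S_n(\pi):=\|(I-P_\pi)\by\|^2\ ,\qquad L(z^n,\pi):=\frac{n}{2}\log S_n(\pi)+\frac{|\pi|}{2}d_n\ .$$
The estimate $\hat\pi_n$ is a minimizer of $L(z^n,\pi)$ over
$${\cal M}_n:=\{\pi\subseteq\{1,\cdots,m_n\}:\ |\pi|\leq K_n\}\ .$$
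We always suppose that $\pi_*\in{\cal M}_n$ for large $n$. The conditions on the sequences, needed only for large $n$, are:
\begin{description}
\item[(A1)] $m_n\geq 1$, $K_n\geq 1$ and $d_n$ are nondecreasing, $d_n\rightarrow\infty$, and $K_nd_n/n\rightarrow 0$.
\item[(A2)] $\lambda_n\asymp\mu_n$ for some positive monotone sequence $\{\mu_n\}$.
\end{description}
If $m_nd_n=o(n)$, we may take $K_n=m_n$ and search over all subsets. If $m_n$ is constant, (A2) follows from (A1).

We call the model {\it identifiable} if there is $\delta>0$ such that
\begin{equation}\label{ident}
P(|X_j-W|>\delta)\geq\delta
\end{equation}
for each $j\in\pi_*$ and each finite linear combination $W$ of the other predictors.
Equivalently, no true predictor is a limit in probability of such combinations. For a finite list, this holds whenever there are no linear relations.

Until the end of Section 4.1, we assume at least one of the following:
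\begin{description}
\item[(N1)] $\epsilon$ is normal;
\item[(N2)] $X_1,X_2,\cdots$ are jointly normal with mean zero.
\end{description}
Rescaling $Y$ does not change $\hat\pi_n$, so we take $\sigma=1$. We abbreviate $S_n^*:=S_n(\pi_*)$, and note that $ES_n^*\leq E\|\be\|^2=n$.

\subsection{Deleting one example}

Let ${\cal E}_n$ be the $\sigma$-field of events that are invariant under permutations of the first $n$ examples. It decreases as $n$ grows.
Suprema of empirical averages are reverse submartingales with respect to $\{{\cal E}_n\}$; see Manole-Ramdas (2023) for this classical fact and its use in time-uniform bounds.
We have to handle a difference of two square errors, and therefore need the exact drift.

Fix a finite $\pi\supseteq\pi_*$. Let ${\boldsymbol e}_i$ be the $i$-th unit vector and $h_i:={\boldsymbol e}_i^TP_\pi{\boldsymbol e}_i$, so that $0\leq h_i\leq 1$ and $\sum_ih_i\leq|\pi|$.
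If $h_i<1$, define the unit vector $\bv_i:=(I-P_\pi){\boldsymbol e}_i/\sqrt{1-h_i}$; otherwise put $\bv_i:=0$. Let
$$t_i:=\bv_i^T\by=\bv_i^T\be\ ,\qquad R_n(\pi):=\sum_{i=1}^nh_it_i^2\geq 0\ .$$

\begin{prop}
For finite $\pi\supseteq\pi_*$,
\begin{equation}\label{delete}
E[S_{n-1}(\pi)\,|\,{\cal E}_n]=\Big(1-\frac1n\Big)S_n(\pi)-\frac1nR_n(\pi)\ .
\end{equation}
Moreover, $S_n^*/n\rightarrow 1$ with probability one.
\end{prop}
Proof:
Deleting example $i$ has the same effect on the square error as adding ${\boldsymbol e}_i$ to the columns. This enlarges their span by $\bv_i$ and reduces the square error by $t_i^2$.
The left side of (\ref{delete}) is the average over the $n$ possible deletions, namely $S_n(\pi)-n^{-1}\sum_it_i^2$.
The $i$-th residual is $\sqrt{1-h_i}\,t_i$, so $\sum_it_i^2=S_n(\pi)+R_n(\pi)$. This proves (\ref{delete}).

By (\ref{delete}), $(\|\be\|^2-S_n^*)/n=\|P_{\pi_*}\be\|^2/n$ is a nonnegative reverse submartingale. Its mean is at most $p/n$.
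By Doob's inequality, its supremum over $n\geq N$ exceeds $\eta$ with probability at most $p/(N\eta)$. Hence it tends to zero almost surely, while $\|\be\|^2/n\rightarrow 1$.
\qed

\subsection{Error probability in model selection}

For $\pi\supseteq\pi_*$ with $|\pi|=p+k$, put
$$T_n(\pi):=n\log\frac{S_n^*}{S_n(\pi)}\ ,\qquad a_n:=5\sqrt{d_n}\,e^{-d_n/2}\ ,$$
with $T_n(\pi):=0$ if $S_n^*=0$. When $S_n^*>0$, we have $L(z^n,\pi)\leq L(z^n,\pi_*)$ exactly when $T_n(\pi)\geq kd_n$.

Under (N1), let ${\cal G}$ be the $\sigma$-field generated by all the columns $\bx_j$ and by $S_n^*$. Under (N2), let it be generated by $\{\bx_j\}_{j\in\pi_*}$ and $\be$. If both hold, either choice may be used. In each case $S_n^*$ is ${\cal G}$-measurable.

\begin{prop}
Suppose that $k\geq1$, $d_n\geq5$ and $(p+k+1)d_n\leq n$. Then, for $T=T_n(\pi)$ and $\tau:=k(d_n-1)$,
$$E[T1_{\{T>\tau\}}|{\cal G}]\leq 2ka_n^k\ ,\qquad E[(T-\tau)^+|{\cal G}]\leq\frac{10a_n^k}{d_n}\ ,\qquad E[e^{T/4}|{\cal G}]\leq2^k\ .$$
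\end{prop}
Proof:
We may suppose $S_n^*>0$. Given ${\cal G}$, the ratio $1-S_n(\pi)/S_n^*$ has the law of $\chi^2_l/(\chi^2_l+\chi^2_\nu)$, where the two $\chi^2$ variables are independent, $l\leq k$ and $\nu\geq n-p-k$.

Under (N1), this holds because $(P_\pi-P_{\pi_*})\be$ and $(I-P_\pi)\be$ are independent normal projections given the predictors, and such a ratio is independent of its denominator.
Under (N2), we subtract from each $X_j$, $j\in\pi\setminus\pi_*$, its population regression on the true predictors. The remainders are normal and independent of the true predictors and the noise. Hence the range of $P_\pi-P_{\pi_*}$ is a uniformly distributed subspace of the range of $I-P_{\pi_*}$, which gives the same law.

The three functions of $T$ are nondecreasing, so it suffices to treat $l=k$ and $\nu=n-p-k$. Then $T$ has density
$$\frac{\Gamma((k+\nu)/2)}{n\,\Gamma(k/2)\Gamma(\nu/2)}(1-e^{-t/n})^{k/2-1}e^{-\nu t/(2n)}\ .$$
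We have $\Gamma((k+\nu)/2)/\Gamma(\nu/2)\leq(n/2)^{k/2}$, and $(1-e^{-x})^{k/2-1}\leq x^{k/2-1}e^{x/2}$ for $x>0$. So the density is at most $\phi(t)/t$, where
$$\phi(t):=\frac{t^{k/2}e^{-\gamma t/2}}{2^{k/2}\Gamma(k/2)}\ ,\qquad\gamma:=1-\frac{p+k+1}{n}\geq1-\frac1{d_n}\geq\frac45\ .$$
This gives $E e^{T/4}\leq(\gamma-1/2)^{-k/2}\leq2^k$.

For $t\geq\tau$, we have $(\log\phi)'(t)\leq1/8-2/5<-1/4$. The first two expectations are therefore at most $4\phi(\tau)$ and $16\phi(\tau)/\tau$.
Finally, $\Gamma(k/2)\geq(2/k)(k/2e)^{k/2}$ and $\gamma\tau\geq k(d_n-2)$ yield
$$\phi(\tau)\leq\frac k2\big(e^{3/2}\sqrt{d_n}\,e^{-d_n/2}\big)^k\leq\frac k2a_n^k\ .$$
\qed

We next exclude the models that omit a true variable.

\begin{teiri}\rm
Assume (A1), $\log m_n=O(d_n)$, identifiability, and (N1) or (N2).
With probability one, for all large $n$, every $\pi\in{\cal M}_n$ with $\pi\not\supseteq\pi_*$ satisfies $L(z^n,\pi)>L(z^n,\pi_*)$.
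\end{teiri}
Proof:
By the last bound of Proposition 2, for each $\eta>0$ and large $n$,
$$P\Big(\max_{\pi\in{\cal M}_n}T_n(\pi\cup\pi_*)>\eta n\Big)\leq(m_n+1)^{K_n}2^{K_n}e^{-\eta n/4}=e^{-\eta n/4+o(n)}\ .$$
The Borel-Cantelli lemma and Proposition 1 then give, almost surely,
\begin{equation}\label{small}
\max_{\pi\in{\cal M}_n}\|P_{\pi\cup\pi_*}\be\|^2=\max_{\pi\in{\cal M}_n}\{\|\be\|^2-S_n(\pi\cup\pi_*)\}=o(n)\ .
\end{equation}

Fix $j\in\pi_*$ and put $q:=K_n+p$. Consider the events $\{|X_j-W|>\delta\}$, where $W$ is a rational combination of fewer than $q$ other predictors among the first $m_n$.
Each is a union of two half-spaces in at most $q$ coordinates. By Sauer's lemma, these events pick out at most
$$s:=(m_n+1)^q\Big(\frac{en}{q+1}\Big)^{2(q+1)}=e^{o(n)}$$
subsets of any $n$ points.
By the Vapnik-Chervonenkis inequality (Devroye-Gy\"orfi-Lugosi, 1996, Theorem 12.5), the probability that one of their empirical frequencies differs from its expectation by more than $\delta/2$ is at most $8se^{-n\delta^2/128}$.
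This is summable. By (\ref{ident}), almost surely for large $n$,
\begin{equation}\label{far}
\|\bx_j-{\boldsymbol w}\|^2\geq n\delta^3/2
\end{equation}
for the columns ${\boldsymbol w}$ of all these combinations. By continuity, real coefficients are covered too.

Now let $\pi\in{\cal M}_n$ omit some $j\in\pi_*$. Its residual vector is $\be+\bv$, where $\bv=\alpha_j(\bx_j-{\boldsymbol w})$ lies in the range of $P_{\pi\cup\pi_*}$ and ${\boldsymbol w}$ is as in (\ref{far}).
By (\ref{small}) and (\ref{far}), there is $c>0$ such that, for large $n$ and all such $\pi$,
$$S_n(\pi)\geq\|\be\|^2+\|\bv\|^2-2\|\bv\|\,\|P_{\pi\cup\pi_*}\be\|\geq S_n^*+cn\ .$$
Since $S_n^*/n\rightarrow1$ and $pd_n=o(n)$, the theorem follows.
\qed

\section{Proof of the Hannan-Quinn Proposition}

\subsection{The convergent case}

The next proposition bounds the probability that a given larger model ever beats the true one after time $N$.

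\begin{prop}
Let $\pi\supset\pi_*$ with $|\pi|=p+k$ and $k\geq1$. Suppose that, for $n\geq N$, $d_n$ is nondecreasing, $d_n\geq5$ and $(p+k+1)d_n\leq n$. Then
$$P\Big(T_n(\pi)\geq kd_n\ \mbox{and}\ S_n^*\geq\frac n2\ \mbox{for some}\ n\geq N\Big)\leq\frac{60a_N^k}{d_N}+24(p+1)\sum_{n>N}\frac{a_n^k}{n}\ .$$
\end{prop}
Proof:
Write $S_n=S_n(\pi)$, $T_n=T_n(\pi)$, $R_n=R_n(\pi_*)$, and
$$\tau_n:=k(d_n-1)\ ,\qquad q_n:=e^{-\tau_n/n}\ ,\qquad D_n:=q_nS_n^*-S_n=S_n^*(e^{-\tau_n/n}-e^{-T_n/n})\ .$$
Thus $D_n>0$ exactly when $T_n>\tau_n$.

Let $n>N$. Since $\tau_{n-1}\leq\tau_n$, we have $1\geq q_{n-1}\geq q_n-\tau_n/\{n(n-1)\}$.
We apply (\ref{delete}) to $\pi_*$ and to $\pi$, and discard the term $R_n(\pi)\geq0$, to get
$$E[D_{n-1}|{\cal E}_n]\geq D_n-\frac1n\Big(D_n+\frac{\tau_nS_n^*}{n}+R_n\Big)\ .$$
On $\{T_n>\tau_n\}$, both $D_n$ and $\tau_nS_n^*/n$ are at most $T_nS_n^*/n$. Off this event, $D_n^+=0$. Therefore
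\begin{equation}\label{drift}
E[D_{n-1}^+|{\cal E}_n]\geq D_n^+-\Delta_n\ ,\qquad\Delta_n:=\frac1n\Big(\frac{2T_nS_n^*}{n}+R_n\Big)1_{\{T_n>\tau_n\}}\ .
\end{equation}

We bound $E\Delta_n$. Proposition 2 and $ES_n^*\leq n$ give
$$E[T_nS_n^*/n\,;\,T_n>\tau_n]\leq2ka_n^k\ .$$
Under (N2), $R_n$ is ${\cal G}$-measurable with $ER_n\leq p$, so $E[R_n;T_n>\tau_n]\leq2pka_n^k$.

Under (N1), take $\bv_i$ and $t_i$ as defined for $\pi_*$, and write
$$t_i=\bv_i^T(P_\pi-P_{\pi_*})\be+\bv_i^T(I-P_\pi)\be\ .$$
Condition on the predictors, on $P_\pi\be$ and on $S_n$; these determine $S_n^*$ and $T_n$.
Then $(I-P_\pi)\be$ is uniform on the sphere of radius $\sqrt{S_n}$ in a space of dimension at least $n/2$. On $\{T_n>\tau_n\}$, the conditional mean of $t_i^2$ is thus at most
$$(S_n^*-S_n)+\frac{2S_n}{n}\leq\frac{(T_n+2)S_n^*}{n}\leq\frac{2T_nS_n^*}{n}\ .$$
As $\sum_ih_i\leq p$, we get $E[R_n;T_n>\tau_n]\leq4pka_n^k$.

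In both cases, using also $D_N^+\leq(T_N-\tau_N)^+S_N^*/N$, we obtain
\begin{equation}\label{means}
E\Delta_n\leq\frac{4(p+1)ka_n^k}{n}\ ,\qquad ED_N^+\leq\frac{10a_N^k}{d_N}\ .
\end{equation}

Fix $N'>N$. By (\ref{drift}), the variables
$$U_n:=D_n^++\sum_{i=n+1}^{N'}\Delta_i\qquad(n=N',N'-1,\cdots,N)$$
form a nonnegative submartingale in this order.
If $T_n\geq kd_n$ and $S_n^*\geq n/2$, then
$$U_n\geq D_n\geq\frac n2e^{-kd_n/n}(e^{k/n}-1)\geq\frac k6\ .$$
By Doob's inequality, the probability that this occurs for some $N\leq n\leq N'$ is at most $(6/k)EU_N$. We insert (\ref{means}) and let $N'\rightarrow\infty$.
\qed

\begin{teiri}\rm
Assume (A1), (A2) and $\sum_n\lambda_n/n<\infty$. In every identifiable model satisfying (N1) or (N2), with probability one, $\hat\pi_n=\pi_*$ for all large $n$.
\end{teiri}
Proof:
Since $\sum\mu_n/n<\infty$, the monotone sequence $\mu_n$ decreases to zero, and so $\lambda_n\rightarrow0$.
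Choose $n_0$ so that the monotonicity conditions hold from $n_0$ on and, for $n\geq n_0$,
$$\pi_*\in{\cal M}_n\ ,\qquad d_n\geq5\ ,\qquad(K_n+1)d_n\leq n\ ,\qquad\lambda_n\leq1\ .$$
Then $\log(em_n)\leq d_n\leq n$. By Theorem 1, only the models $\pi\supsetneq\pi_*$ remain to be excluded.

For such a $\pi\in\bigcup_{n\geq n_0}{\cal M}_n$, let $N(\pi)$ be the first $n\geq n_0$ with $\pi\in{\cal M}_n$.
We show that the bounds of Proposition 3 with $N=N(\pi)$ have a finite sum over $\pi$.

At time $n$, at most $m_n^k/k!$ of these models have size $p+k$, and $m_na_n=5\lambda_n$. Apart from the constant factor, the second terms of the bounds sum to at most
$$\sum_{n>n_0}\frac1n\sum_{k\geq1}\frac{(5\lambda_n)^k}{k!}\leq e^5\sum_{n>n_0}\frac{\lambda_n}{n}<\infty\ .$$

For the first terms, only finitely many $\pi$ have $N(\pi)=n_0$. If $N(\pi)=n>n_0$, then either $K_{n-1}<|\pi|\leq K_n$, or $\pi$ contains an index in $(m_{n-1},m_n]$.

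In the former case, $k$ determines $n$, so the sum of $a_n^k/d_n$ over these models is at most $\sum_k5^k/k!$.

In the latter case, there are at most $(m_n-m_{n-1})m_n^{k-1}/(k-1)!$ models of size $p+k$. Their total contribution is at most
$$5e^5\sum_{n>n_0}\lambda_n\frac{m_n-m_{n-1}}{m_nd_n}\leq5e^5\sum_{n>n_0}\lambda_nb_n\ ,\qquad b_n:=\log\log(em_n)-\log\log(em_{n-1})\ .$$
We have $\sum_{n_0<i\leq n}b_i\leq\log n\leq\sum_{i\leq n}1/i$. Since $\lambda_n\asymp\mu_n$ and $\mu_n$ is nonincreasing, summation by parts shows that $\sum\mu_n/n<\infty$ implies $\sum\lambda_nb_n<\infty$.

By the Borel-Cantelli lemma, the event of Proposition 3 with $N=N(\pi)$ occurs for only finitely many $\pi$.
For each fixed $\pi$, the bound of Proposition 3 tends to zero as $N\rightarrow\infty$, so the inequalities $T_n(\pi)\geq kd_n$ and $S_n^*\geq n/2$ hold together only finitely often.
Since $S_n^*\geq n/2$ for large $n$ by Proposition 1, the proof is complete.
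\qed

\subsection{The divergent case}

A {\it selection procedure} is any sequence $\{\tilde\pi_n\}$ of finite sets in which $\tilde\pi_n$ is a measurable function of $z^n$ and, possibly, of an independent random seed.
We assume (A1) throughout this subsection.

Let $P_0$ be a model with $\pi_*=\emptyset$ in which $Y$ is standard normal and the predictors are jointly normal with mean zero and variance one.
We assume that the correlation matrices of $(X_1,\cdots,X_m)$ have eigenvalues at most some $M<\infty$, for all $m$. Independent predictors are an example.
Put
$$r_{n,j}:=\frac{\bx_j^T\by}{\|\bx_j\|\,\|\by\|}\ ,\qquad\rho_n:=\sqrt{1-e^{-d_n/n}}\ .$$
Then $\rho_n\rightarrow0$ and $n\rho_n^2/d_n\rightarrow1$. The criterion strictly prefers $\{j\}$ to $\emptyset$ exactly when $|r_{n,j}|>\rho_n$.

Fix $\kappa>1$. For large $n$ and $j\leq m_n$, let $Q_{n,j}$ be the normal model in which one example has density proportional to
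$$\exp\Big\{\kappa\rho_nX_jY-\frac{\kappa\rho_n^2}{2}(X_j^2+Y^2)\Big\}$$
with respect to $P_0$. This is an LR model with $\pi_*=\{j\}$, and the correlation of $X_j$ and $Y$ is
$$\frac{\kappa\rho_n}{1+\kappa\rho_n^2}\sim\kappa\sqrt{\frac{d_n}{n}}\ .$$
We call a procedure {\it $\{d_n\}$-sensitive} if, for some $\kappa>1$ and $A<\infty$,
\begin{equation}\label{sens}
Q_{n,j}(\tilde\pi_n=\emptyset)\leq A\,Q_{n,j}(|r_{n,j}|\leq\rho_n)\quad\mbox{for all large $n$ and all $j\leq m_n$}\ .
\end{equation}
Since $\hat\pi_n=\emptyset$ implies $|r_{n,j}|\leq\rho_n$, this holds whenever
$$Q_{n,j}(\tilde\pi_n=\emptyset)\leq A\,Q_{n,j}(\hat\pi_n=\emptyset)\ .$$
So the definition covers the criterion itself, and every procedure that overlooks these effects at most a constant times as often.

For a fixed $u>0$, we consider correlations slightly above the threshold:
$$G_{n,j}:=\{\rho_n+us_n\leq r_{n,j}\leq\rho_n+(u+1)s_n\}\ ,\qquad s_n:=\frac1{n\rho_n}\ .$$
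Under $P_0$, the variables $r_{n,j}$, $\|\bx_j\|$ and $\|\by\|$ are independent, and $r_{n,j}$ is independent of $\by$.
Its density is $g_n(r)=g_n(0)(1-r^2)^{(n-3)/2}$, with $g_n(0)\asymp\sqrt n$.
We have $(\log g_n)'(r)=-(n-3)r/(1-r^2)$ and $s_n/\rho_n\rightarrow0$. Hence
\begin{equation}\label{layer}
P_0(G_{n,j})\sim(1-e^{-1})e^{-u}g_n(\rho_n)s_n\asymp\frac{e^{-d_n/2}}{\sqrt{d_n}}\ .
\end{equation}

We first show that a sensitive procedure must react to $G_{n,j}$ even when no effect is present.

\begin{prop}
If (\ref{sens}) holds, then
$$\limsup_{n\rightarrow\infty}\max_{j\leq m_n}P_0(\tilde\pi_n=\emptyset\,|\,G_{n,j})\leq\frac{16A}{\kappa-1}e^{-(\kappa-1)u}\ .$$
\end{prop}
Proof:
We drop the indices $n,j$ and put $b:=\kappa\rho$. For $n$ examples, the likelihood ratio of $Q$ to $P_0$ is
$$\Lambda=c_n\exp\Big\{b(r-\rho)\|\bx\|\|\by\|-\frac{b\rho}{2}(\|\bx\|-\|\by\|)^2\Big\}\ ,$$
where $c_n$ is a normalizing constant.

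If $r=\rho-t$ with $0\leq t\leq\rho$, the exponent is at most $-bt(\|\bx\|^2+\|\by\|^2)/2$. Thus $E_0[\Lambda|r]\leq c_n(1+bt)^{-n}$.
Also, $g_n(\rho-t)\leq g_n(\rho)\exp\{nt\rho/(1-\rho^2)\}$. For large $n$, the density of $r$ under $Q$ at $\rho-t$ is therefore at most
$$c_ng_n(\rho)\exp\Big\{-nt\rho\Big(\frac{\kappa}{1+\kappa\rho^2}-\frac1{1-\rho^2}\Big)\Big\}\leq c_ng_n(\rho)e^{-(\kappa-1)t/(2s_n)}\ .$$
Since $\Lambda$ increases with $r$ and $g_n$ is even,
\begin{equation}\label{miss}
Q(|r|\leq\rho)\leq2Q(0\leq r\leq\rho)\leq\frac4{\kappa-1}c_ng_n(\rho)s_n\ .
\end{equation}

Let $F$ be the event that $\|\bx\|$ and $\|\by\|$ are both within $\rho^{-1/2}$ of $\sqrt n$. Under $P_0$, it is independent of $G$ and its probability tends to one.
On $F$, we have $b\rho(\|\bx\|-\|\by\|)^2\leq4\kappa\rho\rightarrow0$ and $\|\bx\|\|\by\|/n\rightarrow1$ uniformly.
So $\Lambda\geq c_ne^{\kappa u}/2$ on $F\cap G$ for large $n$. By (\ref{sens}) and (\ref{miss}),
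$$P_0(\{\tilde\pi_n=\emptyset\}\cap F\cap G)\leq\frac{2e^{-\kappa u}}{c_n}Q(\tilde\pi_n=\emptyset)\leq\frac{8A}{\kappa-1}e^{-\kappa u}g_n(\rho)s_n\ .$$
We divide by (\ref{layer}) and use $1-e^{-1}>1/2$. None of the estimates depends on $j$.
\qed

Next we count the events $G_{n,j}$. Each receives the weight $w_n:=d_n/n$, the reciprocal of the cluster length in Section 2. Put
$$Z_l:=\sum_{2^l\leq n<2^{l+1}}w_n\sum_{j\leq m_n}1_{G_{n,j}}\ .$$

\begin{prop}
There is $C<\infty$ such that, for all large $l_0$ and all $l_1\geq l_0$, the sum $Z=\sum_{l=l_0}^{l_1}Z_l$ satisfies $\Var_0Z\leq CE_0Z$.
\end{prop}
Proof:
The positive constants $C,c$ below may depend on $u$ and $M$.

{\it One variable at nearby times.} We claim that, for large $n$ and $1\leq h\leq n$,
\begin{equation}\label{near}
P_0(G_{n+h,j}\,|\,G_{n,j})\leq Ce^{-chw_{n+h}}\ .
\end{equation}
Let $\rho':=\rho_{n+h}$, so that $\rho'^2\asymp w_{n+h}$. We may suppose $h\rho'^2\geq10(u+1)$, since otherwise a large $C$ suffices.

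The sequence $v_n:=\sqrt n\rho_n$ is nondecreasing and tends to infinity, and $v+(u+1)/v$ increases for large $v$. Hence, on $G_{n,j}$,
$$r_{n,j}\leq\frac1{\sqrt n}\Big(v_{n+h}+\frac{u+1}{v_{n+h}}\Big)\leq\rho'+\frac{h\rho'}{2n}+\frac{u+1}{n\rho'}\leq\rho'+\frac{0.6\,h\rho'}{n}\ .$$
Let $\bx,\by$ be the columns of $X_j,Y$ for the first $n$ examples. Let $\bx',\by'$ be those for the next $h$, with correlation $r'$.
By the Cauchy-Schwarz inequality, $r_{n+h,j}\geq\rho'$ implies
$$r_{n,j}\|\bx\|\|\by\|+r'\|\bx'\|\|\by'\|\geq\rho'(\|\bx\|\|\by\|+\|\bx'\|\|\by'\|)\ .$$
If $\|\bx\|\|\by\|\leq1.1n$ and $\|\bx'\|\|\by'\|\geq0.9h$, the last two displays force $r'\geq\rho'/4$.

These norms and $r'$ are independent of $G_{n,j}$. By the usual $\chi^2$ tail bounds, one of the two norm conditions fails with probability at most $Ce^{-ch}$.
The spherical cap bound $P_0(r'\geq t)\leq e^{-ht^2/2}$ (Ball, 1997, Lemma 2.2) gives $P_0(r'\geq\rho'/4)\leq e^{-h\rho'^2/32}$. Since $w_{n+h}\leq1$, this proves (\ref{near}).

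For $i\leq h\leq n$, we have $w_{n+i}\leq2w_{n+h}$. Therefore
$$\sum_{h=1}^nw_{n+h}e^{-chw_{n+h}}\leq\sum_{h=1}^nw_{n+h}\exp\Big(-\frac c2\sum_{i=1}^hw_{n+i}\Big)\leq\frac2c\ .$$
Write $Z_l=\sum_jZ_{l,j}$, where $Z_{l,j}$ collects the terms of variable $j$. Expanding the square and using (\ref{near}), we obtain $E_0Z_{l,j}^2\leq CE_0Z_{l,j}$.

{\it Different variables.} We use a known Gaussian variance bound (see Veraar, 2009), whose proof is short.
Given the responses, $Z_{l,j}$ is a function of the standard normal column of $X_j$. Let $\beta_{j,\nu}$ be its coefficients in the orthonormal Hermite basis, indexed by multi-indices $\nu$.
If $\Sigma$ is the correlation matrix of the predictors involved, the conditional variance of $Z_l$ is
$$\sum_{\nu\neq0}\sum_{j,j'}\beta_{j,\nu}\beta_{j',\nu}(\Sigma_{jj'})^{|\nu|}\ .$$
For $t\geq1$, the entrywise power $\Sigma^{\circ t}$ has eigenvalues at most $M$, because
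$$MI-\Sigma^{\circ t}=(MI-\Sigma)\circ\Sigma^{\circ(t-1)}$$
is positive semidefinite by Schur's product theorem.
The conditional mean of $Z_l$ given the responses is constant. Hence
\begin{equation}\label{block}
\Var_0Z_l\leq M\sum_jE_0Z_{l,j}^2\leq CE_0Z_l\ .
\end{equation}

{\it Distant times.} This step is a simple form of the correlation bound of Dembo-Kagan-Shepp (2001).
Let $l'>l$. Divide the first $2^{l'}$ examples into $t=2^{l'-l-1}$ blocks of length $2^{l+1}$, and compute $Z_l$ from each block.
The $t$ copies are independent. Each has the same covariance with $Z_{l'}$, because $Z_{l'}$ is symmetric in the first $2^{l'}$ examples.
The Cauchy-Schwarz inequality, applied to their sum, gives
$$|{\rm Cov}_0(Z_l,Z_{l'})|\leq2^{-(l'-l-1)/2}\sqrt{\Var_0Z_l\,\Var_0Z_{l'}}\ .$$
Summing over $l,l'$ yields $\Var_0Z\leq C\sum_l\Var_0Z_l$, and (\ref{block}) completes the proof.
\qed

\begin{teiri}\rm
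Assume (A1) and $\sum_n\lambda_n/n=\infty$. Under the normal model $P_0$, whose true set is empty, every $\{d_n\}$-sensitive selection procedure selects a nonempty set infinitely often with probability one.
\end{teiri}
Proof:
Let $\eta>0$. By Proposition 4, we can fix $u$ so that $P_0(\tilde\pi_n=\emptyset|G_{n,j})\leq\eta$ for all large $n$ and all $j\leq m_n$.
Take $l_0$ large, and let $B$ be the event that $\tilde\pi_n=\emptyset$ for all $n\geq2^{l_0}$. Term by term, the sum $Z$ of Proposition 5 satisfies
$$E_0[Z;B]\leq\eta E_0Z\ .$$
By (\ref{layer}), $w_nm_nP_0(G_{n,j})\asymp\lambda_n/n$, so $E_0Z\rightarrow\infty$ as $l_1\rightarrow\infty$.
Proposition 5 then gives $Z/E_0Z\rightarrow1$ in $L^2$, and hence $P_0(B)\leq\eta$.
We let $l_0\rightarrow\infty$ and then $\eta\rightarrow0$.
\qed

\subsection{The minimum penalty}

We call a model {\it well-conditioned normal} if both (N1) and (N2) hold, and the eigenvalues of the covariance matrices of $(X_1,\cdots,X_m)$ lie in one interval $[c_1,c_2]\subset(0,\infty)$ for all $m$.

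\begin{teiri}\rm
Assume (A1) and (A2). Consider a well-conditioned normal model with $p<\min(m_n,K_n)$ for large $n$. Then
$$P(\hat\pi_n=\pi_*\ \mbox{for all large}\ n)=
\left\{\begin{array}{ll}
1,&\sum_n\lambda_n/n<\infty\ ,\\
0,&\sum_n\lambda_n/n=\infty\ .
\end{array}\right.$$
\end{teiri}
Proof:
In (\ref{ident}), $X_j-W$ is centered normal with variance at least $c_1$. So the model is identifiable, and Theorem 2 gives the first case.

For the second case, let $\tilde X_j$, $j\notin\pi_*$, be the standardized population residual of $X_j$ on the true predictors.
The correlation matrices of these variables have eigenvalues at most $c_2/c_1$.

We pass to recursive residuals (Brown-Durbin-Evans, 1975). Condition on the true predictors.
For $n\geq p$, the ranges of $I-P_{\pi_*}$ have dimension $n-p$, and they are nested when vectors are padded with zeros.
Choose an orthonormal sequence whose first $n-p$ members span the $n$-th range.
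The coordinates of the noise and of the columns of the $\tilde X_j$ along this sequence are i.i.d.\ examples from a model of type $P_0$.
In terms of their correlations,
$$S_n(\pi_*\cup\{j\})/S_n^*=1-r_{n-p,j}^2\ .$$

Thus $\pi_*\cup\{j\}$ beats $\pi_*$ at time $n$ exactly when $\{j\}$ beats $\emptyset$ for the new examples at time $n-p$, with penalty $d'_{n-p}:=d_n(1-p/n)$.
There are $m'_{n-p}:=m_n-p\asymp m_n$ candidates.
The sequence $d'$ is nondecreasing and $d'_{n-p}=d_n-o(1)$, so the new series also diverges.
Theorem 3, applied to the criterion with size bound one for the new examples, shows that $\pi_*$ is beaten infinitely often with probability one.
\qed

For any nondecreasing $m_n$ with $\log m_n=o(n)$, and any $c>0$, take
\begin{equation}\label{hq}
d_n=f_n+\log f_n\ ,\qquad f_n:=2\log m_n+c\log\log n\ .
\end{equation}
Then $\lambda_n\asymp(\log n)^{-c/2}$. So (A2) holds, and the series converges exactly when $c>2$.

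The table lists further cases of Theorem 4. Here $a,c>0$, and $K_n>p$ is any size bound allowed by (A1).
\begin{center}
\begin{tabular}{c|c|c}
\hline
order of $m_n$&$d_n$&strongly consistent iff\\
\hline
$1$&$2\log\log n+c\log\log\log n$&$c>3$\\
$(\log n)^a$&$c\log\log n$&$c>2+2a$\\
$n^a$&$2a\log n+c\log\log n$&$c>3$\\
$\exp(n^a)$, $a<1$&$2n^a+a\log n+c\log\log n$&$c>2$\\
$\sqrt n/(\log n)^c$&$\log n$&$c>3/2$\\
$\exp\{(\log n)^c\}$&$2\log m_n+2\log\log m_n$&$c>2$\\
$\exp\{n/(\log n)^c\}$&$\log n+2\log m_n$&$c>2$\\
\hline
\end{tabular}
\end{center}
The last three rows concern BIC, the penalty of Zhang-Shen, and the linear form of the extended BIC. In particular, the penalty of Zhang-Shen is not strongly consistent when $m_n$ grows like $n$.

\section{Conclusion}

Under (A1) and (A2), the Hannan-Quinn proposition for LR takes the form of a single series test, valid from a fixed number of candidates up to $\log m_n=o(n)$.
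Convergence suffices in every identifiable model with normal noise or centered normal predictors.
Divergence defeats the criterion in well-conditioned normal models with room for a superfluous variable, and it rules out strong consistency for every procedure of comparable sensitivity in the sense of (\ref{sens}).
With the normalization (\ref{hq}), the critical coefficient of $\log\log n$ is two at every growth rate.

The proofs also explain this coefficient. Each error probability has to be counted with weight $d_n/n$, and the resulting series $\sum n^{-1}(\log n)^{-c/2}$ changes from divergent to convergent at $c=2$.

Three problems are left open: the test when neither the noise nor the predictors are normal; the exact test for a given strongly correlated design, where our condition is only known to be sufficient; and the corresponding results for subset autoregression and classification with a growing number of candidates.

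\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.
\item Ball, K. (1997). An elementary introduction to modern convex geometry. In {\it Flavors of Geometry}, Cambridge University Press.
\item Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. {\it J. Roy. Statist. Soc. B} 37.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. {\it Biometrika} 95.
\item Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. {\it Bernoulli} 7.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). {\it A Probabilistic Theory of Pattern Recognition}. Springer.
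\item Erd\H{o}s, P. (1942). On the law of the iterated logarithm. {\it Ann. of Math.} 43.
\item Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. {\it Ann. Math. Statist.} 35.
\item Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. {\it Ann. Statist.} 22.
\item Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. {\it IEEE Trans. Inform. Theory} 59.
\item Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. {\it J. Roy. Statist. Soc. B} 41.
\item Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. {\it J. Mach. Learn. Res.} 13.
\item Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. {\it IEEE Trans. Inform. Theory} 69.
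\item Rao, C. R. and Wu, Y. (1989). A strongly consistent procedure for model selection in a regression problem. {\it Biometrika} 76.
\item Suzuki, J. (2006). On strong consistency of model selection in classification. {\it IEEE Trans. Inform. Theory} 52.
\item Suzuki, J. (2010). The Hannan-Quinn proposition for linear regression. arXiv:1012.4276.
\item van Handel, R. (2011). On the minimal penalty for Markov order estimation. {\it Probab. Theory Related Fields} 150.
\item Veraar, M. (2009). Correlation inequalities and applications to vector-valued Gaussian random variables and fractional Brownian motion. {\it Potential Anal.} 30.
\item Zhang, Y. and Shen, X. (2010). Model selection procedure for high-dimensional data. {\it Stat. Anal. Data Min.} 3.
\end{list}

\end{document}
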